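# Model-free covariate balancing with measurement error: minimax exponents under noisy treatment assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate balancing can be corrected for measurement error under a logistic propensity score model or a linear outcome model. In this article, we replace these models by a condition on treatment assignment: the decision maker saw the true confounders only through an unrecorded noisy reading, and applied an arbitrary unknown rule to it. Two conditionally independent replicates, each at least as informative as the reading, then identify the overlap-weighted treatment effect, whatever the measurement mechanism.

For normal reading noise, fixed dimension and lighter-than-exponential tails, we determine minimax exponents with the outcome regression unrestricted. The exponent is 1/4 with two replicates from the same unknown mechanism as the reading. It is 1/8 with one measurement whose known normal error distribution equals that of the reading, over sub-Gaussian covariates of all scales. It is also 1/8 for bounded covariates and two replicates with an unknown additive error of bounded first moment. One outcome-free kernel balancing method attains all these exponents. They extend to the effect on the treated when the treatment odds satisfy the analogous condition. Finally, for normal errors and $p\ge(\log n)^2$ covariates with bounded density relative to a normal law of bounded covariance, the overlap-weighted effect is uniformly consistently estimable exactly when $\log p=o(\log n)$.

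## 1 Introduction

Covariate balancing removes confounding by choosing weights under which the treated and control groups have the same covariate moments (Hainmueller, 2012; Imai and Ratkovic, 2014). Kernel versions balance a whole function space and need no parametric model (Wong and Chan, 2018; Kallus, 2020).

Wen and Yan (2024) showed that balancing error-prone measurements leaves the true covariates imbalanced. They proposed corrected entropy balancing, which is consistent if the propensity score is logistic or the outcome regression is linear. Their work raises a basic question. Can balance on the true covariates be restored without either model, and how accurately?

The available theory is discouraging. With unrestricted propensity score and outcome regression, no estimator is uniformly consistent even when the covariates are observed (Robins and Ritov, 1997). Under Hölder smoothness and normal errors, regression functions can be estimated only at logarithmic rates (Fan and Truong, 1993). The faster rates of Comte and Taupin (2007) require a very smooth covariate density. Proxy methods use a completeness condition (Miao et al., 2018), bridge functions for both treatment and outcome (Kallus et al., 2021), or an identified model for the latent confounder (Bennett and Kallus, 2019).

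We start from the observation that a covariate which the analyst cannot measure precisely is often hidden from the decision maker as well. A physician prescribes from a clinic reading of blood pressure, and a study takes its own readings. Eckles et al. (2020) used such noise to balance a latent variable in regression discontinuity designs, where the reading is recorded and both the rule and the noise distribution are known. Here the reading is unrecorded and the rule is an unknown measurable function.

We make three contributions.

First, we give a balancing method for two replicates and prove a finite-sample error bound under an arbitrary measurement mechanism. The bound identifies the overlap-weighted effect when the analyst's measurement is *as informative as* the decision maker's reading. The two need not be the same measurement, and neither completeness nor an outcome bridge function is required.

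Second, we find minimax exponents under three measurement schemes, assuming normal reading noise, fixed dimension and a tail bound. The rates are polynomial under normal measurement error, although the rule, the outcome regression and the covariate distribution have no smoothness. The same theory covers the effect on the treated under normal errors whenever balancing weights of at most exponential growth exist. This model contains the logistic model. To our knowledge, these exponents are new.

Third, for normal errors and covariates dominated by a normal law, we find how fast the dimension may grow.

Several ingredients are borrowed. Weighting one replicate while balancing the other is due to Huang and Wang (2000), and underlies the CEB-HW method of Wen and Yan (2024). Splitting a normal observation into two is data fission (Leiner et al., 2025). Our lower bounds use moment matching (Lepski et al., 1999) and perturb the covariate density, whose roughness also affects error-free problems (Hou and Li, 2026). Low-degree Hermite approximation is standard in learning theory (Klivans et al., 2008).

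Section 2 describes the setting. Section 3 gives lower bounds, and Section 4 gives the method that attains them. Section 5 concludes. All proofs are in the Supplementary Material at the end.

## 2 Notation and Preliminary

Each of $n$ independent and identically distributed subjects has unobserved covariates $X\in\mathbb R^p$, a binary treatment $T$ and an outcome $Y=Y(T)$, scaled so that $EY^2\le1$. We assume $\{Y(0),Y(1)\}\perp T\mid X$ and write $\pi(x)=\Pr(T=1\mid X=x)$.

We observe $T$, $Y$ and measurements $X_1^*,\dots,X_m^*$. Given $X$, the measurements are independent, identically distributed, and independent of $(T,Y)$. For a function $w$, let $\bar w(x)=E\{w(X_1^*)\mid X=x\}$. The letter $Z$ denotes a standard normal vector.

### 2.1 Covariate balancing framework

We treat two estimands together. One is the average treatment effect on the treated (ATT). The other is the overlap-weighted effect (ATO) of Li et al. (2018), which averages the conditional effect with weight $\pi(X)\{1-\pi(X)\}$. Define

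| Estimand | $D$ | $q(x)$ | $\mu(x)$ |
|---|---|---|---|
| ATO | $1$ | $\pi(x)$ | $E(Y\mid X=x)$ |
| ATT, assuming $\pi(X)<1$ | $1-T$ | $\pi(x)/\{1-\pi(x)\}$ | $E(Y\mid X=x,T=0)$ |

In both cases the estimand is $\tau=\psi/\Delta$, where
$$\psi=E[\{T-Dq(X)\}Y],\qquad \Delta=E[\{T-Dq(X)\}T].$$
Write $\langle f,g\rangle_D=E\{Df(X)g(X)\}$, with norm $\|\cdot\|_D$. Note that $\|\mu\|_D\le1$.

### 2.2 Imbalance measure

We measure imbalance over all bounded functions of the true covariates:
$$\mathrm{IMB}(w)=\sup_{|g|\le1}\big|E[\{T-Dw(X_1^*)\}g(X)]\big|=E\{D|q(X)-\bar w(X)|\}.$$
For estimated $w$, the expectation is over a new subject. Thus $w$ balances the whole distribution of $X$ if and only if $\bar w=q$. This is the weighting condition of McCaffrey et al. (2013).

### 2.3 Noisy assignment

We call the assignment *noisy* if there is an unrecorded reading $V$ such that
$$\Pr(T=1\mid X,V)=a(V)\tag{1}$$
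for some measurable rule $a$. Then $\pi(X)=E\{a(V)\mid X\}$.

Our rate results use the following conditions, with $\lambda>0$, $\kappa\in[0,1)$ and $K\ge1$.

**(C1)** $V=\xi+\sqrt\lambda Z$, where $Z$ is independent of $(X,\xi)$ and $(E|\xi|^j)^{1/j}\le Kj^\kappa$ for all $j\ge1$.

**(C2)** $\Delta\ge1/K$, and $q(X)=E\{a(V)\mid X\}$ for some measurable $a$ with $|a(v)|\le Ke^{K|v|}$.

**(C3)** $\mu$ has a representation of the same form as $q$ in (C2).

The main example is $\xi=X$. Then $\kappa=0$ means bounded covariates, and $\kappa=1/2$ means sub-Gaussian covariates.

For the ATO, the representation in (C2) follows from (1). For the ATT, it says that some weight function of a measurement distributed like $V$ restores balance. When $\xi=X$, logistic odds and linear outcome regressions have such representations for every $\lambda$.

### 2.4 Measurement error

We consider three schemes. Additive errors are independent of $(X,T,Y)$.

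**Case I (normal errors).** Here $\xi=X$, $m\ge1$ and $X_j^*=X+\epsilon_j$, where $\epsilon_j\sim N(0,\sigma^2I)$ and $\sigma>0$ is known.

**Case II (arbitrary additive errors).** Here $\xi=X$, $m\ge2$ and $X_j^*=X+\epsilon_j$. The error distribution is unknown, subject only to $E|\epsilon_j|\le K$.

**Case III (replicated readings).** Here $m\ge2$, and $X_j^*$ has the same conditional law given $X$ as $V$. The law of $\xi$ given $X$ is unknown and restricted only by (C1). The measurements may therefore be biased, nonlinear and heteroscedastic.

In each case, $\mathcal P_1(K)$ is the set of distributions satisfying (C1) and (C2). It places no restriction on the form of the outcome regression. The subset that also satisfies (C3) is $\mathcal P_2(K)$. Except in Section 4.3, the quantities $p,m,\lambda,\sigma,\kappa$ are fixed.

## 3 Impact of Measurement Error

### 3.1 Limits on treatment effect estimation

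Define
$$\gamma=\begin{cases}\tfrac18\min(m\lambda/\sigma^2,\,2)&\text{in Case I with }\kappa\ge1/2,\\[2pt] \tfrac14&\text{in Case I with }\kappa<1/2,\\[2pt] \dfrac{(1-2\kappa)_+}{8(1-\kappa)}&\text{in Case II},\\[6pt] \tfrac14&\text{in Case III}.\end{cases}\tag{2}$$

**Theorem 1.** *Consider either estimand, any of Cases I–III, and $r\in\{1,2\}$. For every $\delta>0$ there is a $K$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal P_r(K)}P\big(|\tilde\tau-\tau|>n^{-r\gamma-\delta}\big)\ge\tfrac12 .$$
*The infimum is over all estimators, including randomized ones. The bound holds even if the measurement mechanism is known, $Y$ is binary, and the function $a$ in (C2) takes values in $[3/8,5/8]$.*

The proof rests on the identity
$$(1+\cos2u)\cdot\tfrac23\cos u=\cos u+\tfrac13\cos3u.\tag{3}$$
By (3), a ripple of frequency $2J$ in the covariate density makes an oscillation of frequency $J$ in $q$ look larger than it is. Take $m=\lambda=\sigma=1$ in Case I. The ripple cannot be detected once $2J$ slightly exceeds $\sqrt{\log n}$. At half that frequency, (C2) still permits an oscillation of amplitude about $e^{-J^2/2}=n^{-1/8}$.

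### 3.2 Choice of estimand

Noisy assignment gives the representation in (C2) for the ATO, but not necessarily for the ATT. The next theorem shows that the distinction matters even under strict overlap.

**Theorem 2.** *In Case I, let $p=1$ and $X\sim N(0,1)$, and let (1) hold with $a(v)=\frac12+\frac14\cos v$. Suppose all of this is known. There is a constant $C$ such that, for the ATT,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_P P\big(|\tilde\tau-\tau|>e^{-C\sqrt{\log n}}\big)\ge\tfrac12,$$
*where the supremum is over outcome distributions with $|Y|\le1$.*

So (1) alone does not permit a polynomial rate for the ATT.

## 4 Covariate Balancing with Measurement Error Correction

### 4.1 Cross balancing with replicated measurements

Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$, and let $\eta>0$. Given two replicates per subject, define the *cross balancing* weight function
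$$\hat w=\underset{w\in\mathcal H}{\operatorname{argmin}}\ \frac1n\sum_{i=1}^n\Big[D_i\,w(X_{i1}^*)w(X_{i2}^*)-T_i\{w(X_{i1}^*)+w(X_{i2}^*)\}\Big]+\eta\|w\|_{\mathcal H}^2.\tag{4}$$
Set $\hat w=0$ if there is no unique minimizer. The first-order condition is
$$\frac1{2n}\sum_{i=1}^n\sum_{j\ne l}\{T_i-D_i\hat w(X_{ij}^*)\}\,g(X_{il}^*)=\eta\langle\hat w,g\rangle_{\mathcal H}\quad\text{for all }g\in\mathcal H .$$
Thus weights computed from one replicate approximately balance functions of the other. The computation is a linear system of size $2n$ and does not use the outcomes.

With $\hat w_i=\{\hat w(X_{i1}^*)+\hat w(X_{i2}^*)\}/2$, put
$$\hat\psi=\frac1n\sum_i(T_i-D_i\hat w_i)Y_i,\qquad \hat\Delta=\frac1n\sum_i(T_i-D_i\hat w_i)T_i,\qquad \hat\tau=\frac{\hat\psi}{\max(\hat\Delta,1/\log n)}.$$

For a function $g$ of the true covariates, define
$$\mathcal A(g)=\inf_{w\in\mathcal H}\big\{\|g-\bar w\|_D+\sqrt\eta\,(1+\|w\|_{\mathcal H})\big\}.$$
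This quantity is small when $g(X)$ has a nearly unbiased estimator $w(X_1^*)$ of moderate norm.

The following theorem uses neither (C1)–(C3) nor an additive error model.

**Theorem 3.** *Suppose that $m\ge2$, $\|q\|_D<\infty$, $E\,k(X_1^*,X_1^*)^2\le1$ and $E\{Y^2k(X_1^*,X_1^*)\}\le1$. With probability at least $1-20/(n\eta^2)$,*
$$\mathrm{IMB}(\hat w)\le4\mathcal A(q),\qquad|\hat\psi-\psi|\le6\mathcal A(q)\mathcal A(\mu),\qquad|\hat\Delta-\Delta|\le6\mathcal A(q)^2 .$$

The kernel conditions hold whenever $k\le1$. The product in the second bound is a nonparametric form of double robustness. No eigenvalue or density condition appears, because the quadratic term in (4) has expectation $\|\bar w\|_D^2$, which is exactly the norm that controls confounding bias.

**Corollary 1.** *Let $m\ge2$, and use a fixed Gaussian kernel with $\eta=n^{-1/2}\log n$. Suppose that $\Delta>0$ and that $q=\bar w_0$ for some $w_0$ with $E\,w_0(X_1^*)^2<\infty$. Then $\mathrm{IMB}(\hat w)\to0$ and $\hat\tau\to\tau$ in probability.*

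*For the ATO, such a $w_0$ exists whenever (1) holds and the conditional law of $V$ given $X$ can be obtained by passing $X_1^*$ through a Markov kernel.*

The last condition says that the measurement is at least as informative as the reading, in the sense of Blackwell (1953). Some coordinates may be measured exactly, and the distribution of $X$ need not be identified.

### 4.2 Optimal rates

In Case I, we first manufacture two replicates. Let $\bar X^*$ be the mean of a subject's $m$ measurements, draw an independent $Z$, and use
$$\bar X^*+\sigma Z/\sqrt m\quad\text{and}\quad\bar X^*-\sigma Z/\sqrt m\tag{5}$$
as $X_1^*$ and $X_2^*$. Given $X$, these are independent $N(X,2\sigma^2I/m)$ vectors. In Cases II and III, we use the first two measurements. In all cases, take
$$k(v,v')=\exp\{-(\log n)^2|v-v'|^2/2\},\qquad\eta=n^{-1/2}\log n.\tag{6}$$

**Theorem 4.** *Consider either estimand, any of Cases I–III, and $r\in\{1,2\}$. For every $K$ and every $\delta>0$,*
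$$\sup_{P\in\mathcal P_r(K)}P\big(|\hat\tau-\tau|>n^{-r\gamma+\delta}\ \text{ or }\ \mathrm{IMB}(\hat w)>n^{-\gamma+\delta}\big)\to0 .$$

By Theorems 1 and 4, **$r\gamma$ is the minimax exponent**, meaning the largest exponent attainable for every $K$. The choices in (6) do not depend on $\lambda$, $\kappa$, $K$ or $r$.

In Case I, any positive amount of reading noise gives a polynomial rate, however inaccurate the analyst's measurement. If the two are equally accurate and $\kappa\ge1/2$, one measurement gives $\gamma=1/8$ and two give $\gamma=1/4$. No fixed number gives more. The randomization in (5) costs nothing in the exponent.

In Case III, ignorance of the measurement mechanism also costs nothing in the exponent. In Case II, a polynomial rate for all error distributions and all $K$ is possible exactly when $\kappa<1/2$.

### 4.3 Many covariates

We now let $p$ grow with $n$. Let $\mathcal Q_p$ be the set of distributions in Case I such that:

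- (1) holds with $V=X+\sqrt\lambda Z$;
- $|Y|\le1$ and $E[\pi(X)\{1-\pi(X)\}]\ge1/K$;
- $X$ has density at most $K$ relative to $N(0,\Sigma)$, for some unknown $0\prec\Sigma\preceq KI$.

The tail bound in (C1) is not imposed, and neither is sparsity.

**Theorem 5.** *Fix $m,\lambda,\sigma$ and $K\ge6$, and let $\tau$ be the ATO. There are constants $c,C>0$ such that the following holds for every sequence $p\ge(\log n)^2$. Cross balancing with a polynomial kernel, clipped to $[-2,2]$, satisfies*
$$\sup_{P\in\mathcal Q_p}P\big(|\hat\tau-\tau|>Cn^{-c/\log p}\big)\to0,$$
*whereas*
$$\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal Q_p}P\big(|\tilde\tau-\tau|>cn^{-C/\log p}\big)\ge\tfrac12 .$$
*Hence a uniformly consistent estimator exists if and only if $\log p=o(\log n)$.*

## 5 Conclusion

Balance on mismeasured covariates can be restored without a parametric model. It is enough to have two replicates and to know that square-integrable balancing weights exist. For the ATO, such weights exist whenever the decision maker was no better informed than the analyst. Under normal reading noise and (C1)–(C2), the best achievable exponents are given by (2), and they double under (C3).

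The results have limits. The weights may be negative, the subpolynomial factors may be large, and we give no limiting distribution or numerical study. When the logistic model holds, corrected entropy balancing has a root-$n$ guarantee, which ours does not match. The rate results do not cover continuous confounders that the decision maker reads without error. The exact exponent in Case I for a single fixed sub-Gaussian scale remains open.

## Supplementary Material

The positive constants $c,C$ may change from line to line. They depend only on the fixed model parameters, and all $o(1)$ terms in upper bounds are uniform over the model. We often use the following fact. If $d\sim L\log n/\log\log n$, then
$$d^d=n^{L+o(1)},\qquad C^d=n^{o(1)},\qquad(\log\log n)^d=n^{o(1)}.\tag{7}$$

### S1. Proof of Theorem 1

We may take $p=1$. For larger $p$, set the other coordinates of $X$ to zero and give them independent errors.

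Let $\nu$ be a distribution and $u$ a function with $\int\cos(ju)\,d\nu=0$ for $j=1,\dots,4$. With $X\sim\nu$, define
$$\varepsilon^2=\max_{j=2,3,4}E\Big[E\{\cos(ju(X))\mid X_1^*,\dots,X_m^*\}^2\Big].$$
Let $\alpha,\beta\in(0,1/8]$, $\theta_0=1$ and $\theta_1=2/3$. Put $b=1$ for the ATO and $b=2/3$ for the ATT. For $\ell=0,1$, set
$$q_\ell=\tfrac12+\theta_\ell\alpha\cos u,\qquad\mu_\ell=\theta_\ell\beta\cos u,\qquad\zeta_\ell=\ell\alpha\beta/6,\qquad\rho_\ell=b(1+\ell\cos2u)\nu .$$
Write $E(A;dx)$ for the measure $B\mapsto E\{A\,1(X\in B)\}$. Define a law $P_\ell$ with $Y\in\{-1,1\}$ by
$$\begin{aligned}E(D;dx)&=\rho_\ell,& E(T;dx)&=q_\ell\rho_\ell,\\ E(DY;dx)&=\mu_\ell\rho_\ell,& E(TY;dx)&=(q_\ell\mu_\ell+\zeta_\ell)\rho_\ell.\end{aligned}\tag{8}$$

**Lemma 1.** *Each $P_\ell$ is a probability law with $q=q_\ell$, $\mu=\mu_\ell$, $\Delta\in[1/5,1]$ and covariate distribution at most $3\nu$. Moreover, $\psi(P_0)=0$ and $\psi(P_1)\ge\alpha\beta/9$. The chi-square divergence of the observed-data law under $P_1$ from that under $P_0$ is at most $C\varepsilon^2$.*

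*Proof.* Drop the index $\ell$. The cell $(T,Y)=(1,y)$ has measure $\frac12\{q+y(q\mu+\zeta)\}\rho$. The cell $(0,y)$ has measure $\frac12[1-q+y\{(1-q)\mu-\zeta\}]\rho$ for the ATO, and $\frac12(1+y\mu)\rho$ for the ATT. Each is at least $\rho/8$.

By (3), $\int d\rho=b$ and $\int q\,d\rho=b/2$, so the total mass is one. The bounds on $\Delta$ and on the covariate distribution follow from $q\in[3/8,5/8]$. Also $\psi=E(TY)-\int q\mu\,d\rho=b\zeta$.

In addition to (3), we have
$$(1+\cos2u)\big(\tfrac49\cos^2u+\tfrac16\big)=\cos^2u+\tfrac19\cos2u+\tfrac19\cos4u .$$
Hence the $\nu$-density of each measure in (8) differs between $\ell=0$ and $\ell=1$ by a linear combination of $\cos2u$, $\cos3u$ and $\cos4u$ with bounded coefficients. The same is true of the cell densities.

Relative to the law of the measurements under $\nu$, the observed-data densities are the conditional expectations of the cell densities given the measurements. Under $P_0$ they are at least $1/12$. This gives the divergence bound. ∎

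Potential outcomes can be drawn given $X$ to match $P_\ell$, so ignorability holds. If $n\varepsilon^2\to0$, the two laws of the sample have total variation distance $o(1)$. Every estimator then errs by at least $\alpha\beta/18$ with probability at least $1/2-o(1)$ under one of them.

We take $\beta=1/8$ for $r=1$ and $\beta=\alpha$ for $r=2$. It remains to choose $\nu$, $u$ and $\alpha$.

**Construction A (Case I, $\kappa\ge1/2$).** Let $u(x)=Jx$. Let $\nu$ be the law of the sum of a $N(0,v)$ variable and an independent variable that is uniform on one centered period of $\cos Jx$. Then $\int\cos(ju)\,d\nu=0$, and (C1) holds for $J\ge1$ with $K$ depending only on $v$.

Given the uniform variable and the measurements, $X$ is normal with variance $s_v=(1/v+m/\sigma^2)^{-1}$. Hence $\varepsilon\le\exp(-2J^2s_v)$. For $\delta'>0$, choose $J^2=(1+\delta')\log n/(4s_v)$, so that $n\varepsilon^2\le n^{-\delta'}$. Put
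$$\alpha=\tfrac18e^{-\lambda J^2/2}=\tfrac18\,n^{-(1+\delta')\lambda(m/\sigma^2+1/v)/8}.$$
Since $\alpha\cos Jx=E\{\frac18\cos J(x+\sqrt\lambda Z)\}$, both laws lie in $\mathcal P_r(K)$. Taking $v$ large and $\delta'$ small proves the bound with $m\lambda/(8\sigma^2)$ in place of $\gamma$.

For the next two constructions, let $S$ have the arcsine law on $[-1,1]$. The Chebyshev polynomials, defined by $Q_j(\cos t)=\cos jt$, are orthogonal under this law. Let $L(x)$ be the likelihood ratio of the measurements given $X=x$ against $X=0$.

**Construction B (Case I with any $\kappa$, and Case III).** Put $t=n^{-1/4}/\log n$. Let $\nu$ be the law of $\arcsin(tS)$, and let $u(x)=\arccos(t^{-1}\sin x)$. Then $\cos(ju(X))=Q_j(S)$, which is orthogonal to $1$ and $\sin X$ for $j\ge2$.

Here $L(x)=\exp\{m(x\bar X^*-x^2/2)/\sigma^2\}$. On the support of $\nu$, Taylor's theorem gives
$$|L(x)-1-L'(0)\sin x|\le Ct^2e^{C|\bar X^*|}.$$
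By Jensen's inequality and the symmetry of $\nu$, $\int L\,d\nu\ge c$. Therefore
$$\varepsilon^2=\max_{j=2,3,4}E_{X=0}\frac{\{\int\cos(ju)L\,d\nu\}^2}{\int L\,d\nu}\le Ct^4=o(1/n).$$
With $\alpha=te^{-\lambda/2}/8$, we have $\alpha\cos u(x)=E\{\frac18\sin(x+\sqrt\lambda Z)\}$. This proves the bound with $1/4$ in place of $\gamma$.

Constructions A and B settle Case I. Construction B with $\sigma^2=\lambda$ settles Case III.

**Construction C (Case II).** The models increase with $\kappa$, and $\gamma\to0$ as $\kappa\uparrow1/2$. So it suffices to treat $\kappa<1/2$. Choose an odd integer
$$J\sim\frac{1+\delta'}{4(1-\kappa)}\cdot\frac{\log n}{\log\log n},$$
and put $R=J^\kappa$. Let $\nu$ be the law of $RS$, and let $u(x)=J\arccos(x/R)$. Then $\cos(ju(x))=Q_{jJ}(x/R)$.

*The error distribution.* Take the density $f(v)\propto\{(v-\sin v)/v^3\}^2$. It is entire and symmetric. On the real line it is positive and of exact order $(1+v^2)^{-2}$, so it has finite variance. For complex $z$, $|f(z)|\le Ce^{2|\operatorname{Im}z|}(1+|z|^2)^{-2}$. It follows that $|f(v+z)|\le Ce^{C|z|}f(v)$ for real $v$.

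Consequently $|L(z)|\le Ce^{C|z|}$, and $L\ge ce^{-CR}$ on $[-R,R]$. By Cauchy's estimates on $|z|=J$, the function $L$ is within $C^J(R/J)^{2J}$ of a polynomial of degree below $2J$ on $[-R,R]$. Orthogonality and (7) give
$$\varepsilon\le C^JJ^{-2J(1-\kappa)}=n^{-(1+\delta')/2+o(1)}.$$

*Conditions (C2) and (C3).* The real odd polynomial $H(v)=E\,Q_J\{(v+i\sqrt\lambda Z)/R\}$ satisfies $EH(x+\sqrt\lambda Z)=Q_J(x/R)$. Since $|Q_J(z)|\le(1+2|z|)^J$ and $R\le\sqrt J$, Minkowski's inequality gives
$$|H(v)|\le\{C_0(|v|+\sqrt J)/R\}^J .$$
Put $B=\sqrt{\log n}\,\log\log n$. By (7),
$$\alpha:=\tfrac18\{R/(2C_0B)\}^J=n^{-(1+\delta')\gamma+o(1)}.$$
For large $n$, the function $a_0(v)=\alpha H(v)1(|v|\le B)$ is bounded by $1/8$.

Let $g(x)=Ea_0(x+\sqrt\lambda Z)$. For $|x|\le R$ and large $n$, the Cauchy–Schwarz inequality gives
$$|g(x)-\alpha\cos u(x)|\le(C\sqrt J/B)^J\Pr(\sqrt\lambda|Z|>B/2)^{1/2}\le n^{-2}.$$
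Replace $\alpha\cos u$ by $g$ in $q_\ell$, and also in $\mu_\ell$ if $r=2$. The total mass stays equal to one, because $g$ is odd and $\rho_\ell$ is symmetric. The value of $\psi$ is unchanged, and each law moves by $O(n^{-2})$ in total variation. The required representations now hold exactly.

*Condition (C1).* Give each law weight $e^{-J}$. Put the remaining mass at $X=0$, with $q=1/2$ and $Y$ an independent fair sign. This agrees with the representations because $g(0)=0$. Now $E|X|^j\le e^{-J}J^{\kappa j}\le j^{\kappa j}$, and $\Delta\ge1/5$ still holds.

The mixing cannot increase the distance between the sample laws, and it multiplies $\psi$ by $e^{-J}=n^{-o(1)}$. Taking $\delta'$ small completes the proof. ∎

### S2. Proof of Theorem 2

Here $1-\pi(x)=(1-b\cos x)/2$ with $b=e^{-\lambda/2}/2$. By the Poisson kernel expansion, there is a $\varrho\in(0,1)$ such that
$$q(x)=A-1+2A\sum_{j\ge1}\varrho^j\cos jx,\qquad A=2/\sqrt{1-b^2}.$$
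Let the treated outcomes be fair signs. Let the control outcomes be signs with mean $0$ under $P_0$, and with mean $\cos(Nx)/[8\{1-\pi(x)\}]$ under $P_1$, where $N$ is a positive integer.

Since $E(\cos jX\cos NX)\ge0$ for all $j$ and $E\cos^2NX\ge1/2$, the two values of the ATT differ by at least $E\{q(X)\cos NX\}/8\ge\varrho^N/8$.

Given the measurements, each cell probability is at least $1/8$ under $P_0$. It changes by at most $|E(\cos NX\mid X_1^*,\dots,X_m^*)|\le e^{-cN^2}$ under $P_1$. For $N=\lceil\sqrt{c^{-1}\log n}\,\rceil$, the chi-square divergence is $O(n^{-2})$. The two-point argument of S1 applies. ∎

### S3. Proofs of Theorem 3 and Corollary 1

In this section, unmarked norms and inner products are those of $\mathcal H$. Put $\Phi_j=k(X_j^*,\cdot)$. Let $\hat\Gamma$, $\hat b$ and $\hat y$ be the sample means of
$$\tfrac12D(\Phi_1\otimes\Phi_2+\Phi_2\otimes\Phi_1),\qquad\tfrac12T(\Phi_1+\Phi_2),\qquad\tfrac12DY(\Phi_1+\Phi_2),$$
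and let $\Gamma$, $b$ and $y$ be their expectations. By conditional independence, for $f,g\in\mathcal H$,
$$\langle f,\Gamma g\rangle=\langle\bar f,\bar g\rangle_D,\qquad\langle b,g\rangle=\langle q,\bar g\rangle_D,\qquad\langle y,f\rangle=\langle\mu,\bar f\rangle_D.\tag{9}$$

The three summands have second moments at most one, using the Hilbert–Schmidt norm for the first. So do $TY$ and $T$. By Chebyshev's inequality, all five sample means are within $\eta/2$ of their expectations with probability at least $1-20/(n\eta^2)$. We work on this event.

Let $M=\hat\Gamma+\eta I$ and $\|h\|_M^2=\langle h,Mh\rangle$. Then
$$\|M-\Gamma\|_{\rm op}\le3\eta/2,\qquad\|h\|_M^2\ge\|\bar h\|_D^2+\eta\|h\|^2/2.\tag{10}$$
Hence (4) has the unique solution $\hat w=M^{-1}\hat b$.

Fix $f,g\in\mathcal H$, and put
$$A_f=\|q-\bar f\|_D+\sqrt\eta(1+\|f\|),\qquad A_g=\|\mu-\bar g\|_D+\sqrt\eta(1+\|g\|).$$
By (9) and (10), every $h\in\mathcal H$ satisfies
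$$|\langle\hat b-Mf,h\rangle|\le\|q-\bar f\|_D\|\bar h\|_D+\tfrac32\eta(1+\|f\|)\|h\|\le\tfrac3{\sqrt2}A_f\|h\|_M .$$
The same argument applies to $\hat y-Mg$. Therefore
$$\|M^{-1/2}(\hat b-Mf)\|\le\tfrac3{\sqrt2}A_f,\qquad\|M^{-1/2}(\hat y-Mg)\|\le\tfrac3{\sqrt2}A_g.\tag{11}$$
The first norm equals $\|\hat w-f\|_M$. It follows that
$$\mathrm{IMB}(\hat w)\le\|q-\bar f\|_D+\|\hat w-f\|_M\le4A_f .$$

Next, $\hat\psi=n^{-1}\sum_iT_iY_i-\langle\hat y,\hat w\rangle$ and $\psi=E(TY)-\langle q,\mu\rangle_D$. Expanding the last term below verifies the identity
$$\langle\hat y,\hat w\rangle=\big\{\langle\hat y,f\rangle+\langle\hat b,g\rangle-\langle f,Mg\rangle\big\}+\big\langle\hat y-Mg,\,M^{-1}(\hat b-Mf)\big\rangle .$$
By (11), the last term is at most $\frac92A_fA_g$ in absolute value.

Replacing $(\hat y,\hat b,M)$ by $(y,b,\Gamma)$ changes the expression in braces by at most $\frac\eta2(\|f\|+\|g\|)+\frac{3\eta}2\|f\|\|g\|$. By (9), the result of the replacement is $\langle q,\mu\rangle_D-\langle q-\bar f,\mu-\bar g\rangle_D$. Including the error of the sample mean of $TY$, we obtain
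$$|\hat\psi-\psi|\le\|q-\bar f\|_D\|\mu-\bar g\|_D+\tfrac32\eta(1+\|f\|)(1+\|g\|)+\tfrac92A_fA_g\le6A_fA_g .$$
Taking infima over $f$ and $g$ gives the first two bounds.

For the ATO, the third bound is the second with $Y=T$. For the ATT, $\hat\Delta$ is the sample mean of $T$, whose error is at most $\eta/2\le\mathcal A(q)^2$. ∎

*Proof of Corollary 1.* The Gaussian space $\mathcal H$ is dense in $L^2$ of every probability measure (Steinwart and Christmann, 2008, Theorem 4.63). By Jensen's inequality, $\|q-\bar w\|_D^2\le E(w_0-w)^2(X_1^*)$. Hence $\mathcal A(q)\to0$ as $\eta\to0$. Also $\mathcal A(\mu)\le1+\sqrt\eta$, so Theorem 3 applies.

For the last assertion, let $w_0(v)$ be the mean of the rule $a$ under the Markov kernel started at $v$. ∎

### S4. Proof of Theorem 4

It suffices to prove that
$$\mathcal A(g)\le n^{-\gamma+o(1)}\tag{12}$$
for every $g$ with a representation as in (C2).

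To see this, note that (C1) gives $(E|V|^j)^{1/j}\le Cj^{\kappa'}$ with $\kappa'=\max(\kappa,1/2)<1$. Hence
$$Ee^{4K|V|}\le C,\qquad\Pr(|V|>R)\le C\exp(-cR^{1/\kappa'}),\tag{13}$$
and likewise for $\xi$. In particular, $\mathcal A(q)$, $\mathcal A(\mu)$ and $|\tau|$ are bounded.

If $\gamma=0$, Theorem 3 gives $|\hat\tau|\le C\log n$ and $\mathrm{IMB}(\hat w)\le C$, which is enough. If $\gamma>0$, then (12) gives $\hat\Delta\ge1/(2K)$ for large $n$ on the event of Theorem 3. On that event,
$$|\hat\tau-\tau|\le C\mathcal A(q)\{\mathcal A(\mu)+\mathcal A(q)\},\tag{14}$$
and the theorem follows.

Let $\mathcal F$ denote the Fourier transform and $\|\cdot\|_2$ the Lebesgue $L^2$ norm. For the kernel (6),
$$\|w\|_{\mathcal H}^2=C(\log n)^p\int|\mathcal Fw(t)|^2\exp\{|t|^2/(2\log^2n)\}\,dt$$
(Wendland, 2005, Theorem 10.12). Therefore
$$\|w\|_{\mathcal H}\le n^{o(1)}\|w\|_2\quad\text{if $\mathcal Fw$ is supported in }\{|t|\le\log n\}.\tag{15}$$

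**Lemma 2.** *Assume (C1), and let $g$ have a representation as in (C2). Suppose that, given $X$, the measurement $X_1^*$ is distributed as $\xi+\sqrt sZ$ for a fixed $s>0$. Then $\mathcal A(g)\le n^{-\min(\lambda/s,1)/4+o(1)}$.*

*Proof.* Let $a$ represent $g$. Put $R=\log n/\log\log n$ and $a_R(v)=a(v)1(|v|\le R)$. Then $\|a_R\|_2\le n^{o(1)}$. By (13) and the Cauchy–Schwarz inequality, $E(a-a_R)^2(V)\le1/n$ for large $n$.

Put $J^2=\log n/(2s)$, and define a real function $w$ by
$$\mathcal Fw(t)=\mathcal Fa_R(t)\,e^{(s-\lambda)|t|^2/2}\,1(|t|\le J).$$
By Plancherel's identity and (15),
$$\sqrt\eta\,\|w\|_{\mathcal H}\le n^{-1/4+(1-\lambda/s)_+/4+o(1)}.$$
By Fourier inversion and the Cauchy–Schwarz inequality, for every $x$,
$$|Ew(x+\sqrt sZ)-Ea_R(x+\sqrt\lambda Z)|\le C\|a_R\|_2\Big(\int_{|t|>J}e^{-\lambda|t|^2}dt\Big)^{1/2}\le n^{-\lambda/(4s)+o(1)}.$$
Set $x=\xi$ and average given $X$. This gives $\|g-\bar w\|_D\le n^{-\lambda/(4s)+o(1)}+n^{-1/2}$. ∎

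Lemma 2 proves (12) in Case III, with $s=\lambda$. It also proves (12) in Case I for $\kappa\ge1/2$, with $s=2\sigma^2/m$. The remaining cases use the next lemma.

**Lemma 3.** *Assume (C1) with $\xi=X$, and let $g$ have a representation as in (C2). For every integer $d\ge1$ and every $0<t\le\sqrt d$, there is a real function $G$ whose Fourier transform is supported in the ball of radius $t$, and which satisfies*
$$\|G\|_2\le(C\sqrt d/t)^{d+p},\qquad\|g-G\|_D\le C^dd^{-d(1/2-\kappa)}.$$

*Proof.* The function $g$ is the convolution of $a$ with a normal density. It therefore extends to an entire function on $\mathbb C^p$ with $|g(x+iy)|\le C\exp\{K|x|+|y|^2/(2\lambda)\}$.

Put $N=d+p$ and $b=t/(N\sqrt p)$, and let
$$\chi(z)=\prod_{i=1}^p\{\sin(bz_i)/(bz_i)\}^N .$$
The Fourier transform of $\chi$ is supported in the ball of radius $t$, and $|\chi|\le1$ on $\mathbb R^p$.

On the complex ball $|z|\le\sqrt d$ we have $|bz_i|\le1$, so $|\chi|\ge2^{-pN}$. Hence $F=g/\chi$ is holomorphic and bounded by $C^d$ there. By Cauchy's estimates, its homogeneous Taylor terms satisfy $|F_j(x)|\le C^dy^j$, where now $y=|x|/\sqrt d$.

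Take $G=\chi\sum_{j<d}F_j$. Multiplication by a polynomial does not enlarge the support of a Fourier transform.

For $y\le1/2$, summing the Taylor remainder gives $|g-G|\le C^dy^d$. For $y>1/2$, bounding $g$ and $G$ separately gives $|g-G|\le C^dy^de^{K|x|}$. Thus
$$\|g-G\|_D\le C^dd^{-d/2}(E|X|^{4d})^{1/4}(Ee^{4K|X|})^{1/4}\le C^dd^{-d(1/2-\kappa)}.$$

Finally, put $U(x)=\max(1,b|x|_\infty)$. Then $|\chi|\le U^{-N}$ and $\max(1,y)\le C\sqrt d\,U/t$. Hence $|G|\le(C\sqrt d/t)^dU^{-p}$. Since $\int U^{-2p}dx=Cb^{-p}$, the bound on $\|G\|_2$ follows. ∎

Now let $\kappa<1/2$, and let $\varphi$ be the characteristic function of the error in $X_1^*$. If $\varphi$ has no zero in the closed ball of radius $t$, then $\mathcal Fw=\mathcal FG/\varphi$ defines a real function with $\bar w=G$. Take $d=\lceil L\log n/\log\log n\rceil$, and use (7) and (15).

In Case I, choose $t=\sqrt d$ and $L=1/(1/2-\kappa)$. On the ball, $|\varphi|\ge e^{-Cd}$. So $\|w\|_{\mathcal H}\le n^{o(1)}$ and $\|g-\bar w\|_D\le n^{-1+o(1)}$. This gives (12) with $\gamma=1/4$.

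In Case II, choose $t=1/(2K)$. On the ball, $|\varphi-1|\le tE|\epsilon_1|\le1/2$. Hence
$$\mathcal A(g)\le n^{-L(1/2-\kappa)+o(1)}+n^{-1/4+L/2+o(1)}.$$
The choice $L=1/\{4(1-\kappa)\}$ gives (12). ∎

### S5. Proof of Theorem 5

Constants in this section do not depend on $p$.

**Upper bound.** Use the replicates (5), with $s=2\sigma^2/m$, and take $\eta=n^{-1/2}\log n$. Put
$$d=\lfloor\log n/(16\log p)\rfloor,\qquad k(v,v')=\{(1+v^\top v')/(C_1p)\}^d .$$
Since $d\le p$, chi-square moment bounds and the density bound give $E(1+|X_1^*|^2)^{2d}\le(C_1p)^{2d}$ for a large constant $C_1$. So the conditions of Theorem 3 hold.

By rotation invariance, assume $\Sigma=\operatorname{diag}(\omega_1,\dots,\omega_p)$. Let $h_j$ be the orthonormal Hermite polynomials. Under the reference law $X\sim N(0,\Sigma)$, expand the rule over multi-indices $\iota$:
$$a(v)=\sum_\iota a_\iota\prod_ih_{\iota_i}\big(v_i/\sqrt{\omega_i+\lambda}\big),\qquad\sum_\iota a_\iota^2\le1 .$$
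Mehler's formula states that
$$E\big\{h_j\big(V_i/\sqrt{\omega_i+\lambda}\big)\mid X\big\}=\{\omega_i/(\omega_i+\lambda)\}^{j/2}h_j(X_i/\sqrt{\omega_i}).$$
The same formula holds for $X_1^*$, with $s$ in place of $\lambda$. Define
$$w(v)=\sum_{|\iota|\le d}a_\iota\prod_i\Big(\frac{\omega_i+s}{\omega_i+\lambda}\Big)^{\iota_i/2}h_{\iota_i}\big(v_i/\sqrt{\omega_i+s}\big).$$
Then $\bar w$ is the part of the Hermite expansion of $q$ of degree at most $d$. The density bound gives $\|q-\bar w\|_D^2\le K\{K/(K+\lambda)\}^d$.

Each monomial of degree at most $d$ has $\mathcal H$-norm at most $(C_1p)^{d/2}$. The absolute coefficients of $h_j$ sum to at most $C^j$. Also $\sum_{|\iota|\le d}|a_\iota|\le(p+1)^{d/2}$. Hence $\|w\|_{\mathcal H}\le(Cp)^d\le n^{1/8}$ for large $n$, and so $\mathcal A(q)\le Cn^{-c/\log p}$.

If $6\mathcal A(q)^2\le1/(2K)$, apply (14). Otherwise, the clipped estimator has error at most $4\le C\mathcal A(q)$.

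**Lower bound.** Let $X\sim N(0,I)$, and let $d$ be the smallest even integer with $d\ge10\log n/\log p$. Write $\varrho(x,x')$ for the cosine of the angle between $x$ and $x'$. Let $G$ be a centered Gaussian field with covariance $\varrho(x,x')^d$.

Given $G$, define $P_G$ by
$$a(v)=\tfrac12+\tfrac14\operatorname{sign}G(v),\qquad Y(0)=Y(1)=\operatorname{sign}G(X).$$
Then $P_G\in\mathcal Q_p$ and $\tau(P_G)=0$.

For $t\in[0,1]$, let $\varsigma(t)$ be the correlation of the signs of two standard normal variables with correlation $t$. The arcsine formula gives $\varsigma(t)\ge t/2$. Define $P_*$ by $a=1/2$, $Y(t)\in\{-1,1\}$ and
$$E\{Y(t)\mid X\}=(t-\tfrac12)\,E[\varsigma\{\varrho(X,V)^d\}\mid X].$$
Then $P_*\in\mathcal Q_p$. Since $E\varrho(X,V)^2\to1/(1+\lambda)$, Jensen's inequality gives
$$\tau(P_*)\ge\tfrac12\{E\varrho(X,V)^2\}^{d/2}\ge cn^{-C/\log p}.$$

It remains to show that the mixture of $P_G^n$ over $G$ is within $o(1)$ of $P_*^n$ in total variation, for the observed data. Because $p\ge(\log n)^2$, Gaussian concentration and a union bound show that the following hold with probability tending to one:

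- $|\varrho(X_i,V_i)|\le\varrho_0$ for all $i$, where $\varrho_0<1$ is a constant;
- all cosines between the vectors $X_i,V_i$ of different subjects are at most $3\sqrt{\log n/p}\le p^{-1/5}$ in absolute value.

Condition on such vectors and on the measurements. Let $\Omega$ be the covariance matrix of the $2n$ values $G(X_i),G(V_i)$, and let $\Omega_0$ be its block diagonal part by subjects. Then $\Omega_0\succeq(1-\varrho_0)I$, and $\|\Omega-\Omega_0\|_F\le2np^{-d/5}\le2/n$. The Kullback–Leibler divergence between the two normal laws is therefore $O(n^{-2})$. By Pinsker's inequality, replacing $\Omega$ by $\Omega_0$ costs $o(1)$ in total variation.

Under $\Omega_0$, the subjects are independent. Given $(X,V)$, the signs $2T-1$ and $Y$ have mean zero, and their product has mean $\varsigma\{\varrho(X,V)^d\}/2$. Averaging over $V$ gives exactly the law of $(X,T,Y)$ under $P_*$. The testing argument of S1 completes the proof. ∎
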